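\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\usepackage{float}
\usepackage{hyperref}
\SetArgSty{textnormal}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bigo}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Hierarchical $\cF$-Clustering via Sparsest Cut: $\bigo(\sqrt{\log n})$-Approximation for Trees and Bounded Diameter Graphs}
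\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \textsc{Hierarchical $\cF$-Clustering}, a graph is cut recursively until all pieces belong to a class $\cF$, and the hierarchy is evaluated by Dasgupta's objective. Szyfelbein and Dereniowski, who introduced the problem, gave an $\bigo(\alpha+\log n)$-approximation for every class with a suitable covering LP that can be rounded with loss $\alpha$. They derived the ratios $\bigo(\log n\cdot\log\log n)$ for trees and $\bigo(\log n)$ for clusters of bounded diameter.

We improve the general bound to $\bigo(\alpha+\sqrt{\log n})$. For trees and for bounded diameter we also remove the dependence on $\alpha$ and obtain an $\bigo(\sqrt{\log n})$-approximation, which becomes a constant-factor approximation on inputs excluding a fixed minor. This matches the best ratio known for classical \textsc{Hierarchical Clustering}, and a ratio of $o(\sqrt{\log n})$ for either problem would carry over to the classical one. The result for bounded diameter holds although the associated flat problem is \textsc{Min-Multicut}, for which only $\bigo(\log n)$ is known. The reason is that the class $\cF$ matters only when a single $\cF$-cluster holds nearly all the weight of the current graph, and cutting out one such cluster is easier than partitioning the whole graph. We further show that any $a$-approximation for edge deletion into $\cF$, LP-based or not, gives an $\bigo(a\sqrt{\log n})$-approximation for the hierarchical problem.
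\end{abstract}

\noindent
\textbf{Keywords:} Hierarchical $\cF$-Clustering, Sparsest Cut, Min-Multicut, Feedback Edge Set, Round-or-Cut, Approximation Algorithms.

\bigskip

\section{Introduction}

A hierarchical clustering of a graph $G$ with edge costs $c$ and vertex weights $w$ is obtained by deleting some edges, and then doing the same inside each connected component that remains. Under Dasgupta's objective~\cite{Das16}, deleting an edge $e$ from a cluster $H$ costs $c(e)\cdot w(H)$. In the classical \textsc{Hierarchical Clustering} problem (\textsc{HC}) the process ends with single vertices, and the best known approximation ratio is $\bigo(\sqrt{\log n})$~\cite{CC17,CKMM19}.

Szyfelbein and Dereniowski~\cite{SD26} proposed \textsc{Hierarchical $\cF$-Clustering} (\textsc{HC-$\cF$}), in which a cluster needs no further cutting once it belongs to a class $\cF$. Their main theorem~\cite[Theorem~5.1]{SD26} concerns \emph{$\alpha$-well-behaved} classes, whose flat edge deletion problem has a covering LP with rounding loss $\alpha$. It gives the ratio $\bigo(\alpha+\beta)$, where $\beta=\bigo(\log n)$ is the rounding loss of a spreading-metrics LP for balanced separators. This results in $\bigo(\log n\cdot\log\log n)$ for the class $\cT$ of trees, and in $\bigo(\log n)$ for the class $\cD_d$ of clusters of diameter at most $d$ in a given metric. We know of no later improvement.

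Both terms of this bound stand in the way of a sublogarithmic ratio. The separator LP has integrality gap $\Omega(\log n)$, as one sees by giving length $\Theta(1/\log n)$ to all edges of a bounded-degree expander. The covering LPs used for $\cT$ and $\cD_d$ are those of \textsc{Feedback Edge Set} and \textsc{Min-Multicut}, and they have logarithmic gaps as well. Accordingly, \cite[Section~8]{SD26} suggests that going below $\bigo(\log n)$ would require progress on basic cut problems. We show that the existing algorithms for \textsc{Sparsest Cut} are enough.

\subsection{Motivations and applications}

Stopping early models hierarchies whose bottom categories contain many items, such as the product catalogues discussed in~\cite{SD26}. It also changes what an approximation algorithm has to achieve. The optimum of \textsc{HC-$\cF$} can be smaller than that of \textsc{HC} by an arbitrary factor, so a guarantee for the full hierarchy says nothing about its truncation. It is therefore natural to ask whether a stopping rule makes the problem harder to approximate. For the two rules studied in~\cite{SD26} we recover the ratio known for \textsc{HC}. The same holds for arbitrary \emph{cannot-link} constraints, where a user lists pairs of items that must not share a bottom category.

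\subsection{Our results and techniques}

Let $\gamma$ be the approximation ratio for \textsc{Sparsest Cut} with vertex weights. One can take $\gamma=\bigo(\sqrt{\log n})$ in general, and $\gamma=\bigo(1)$ if $G$ excludes a fixed minor. Table~\ref{tab:results} lists our guarantees. All running times are polynomial for weights given in binary, whereas the algorithm of~\cite{SD26} is pseudo-polynomial in $w(G)$.

\begin{table}[H]
\centering
\small
\begin{tabular}{l|l|l|l}
Class $\cF$ & Ratio in~\cite{SD26} & This paper & Corollary\\
\hline
$\alpha$-well-behaved & $\bigo(\alpha+\log n)$ & $\bigo(\alpha+\gamma)=\bigo(\alpha+\sqrt{\log n})$ & \ref{cor:well}\\
bounded diameter, cannot-link & $\bigo(\log n)$ & $\bigo(\gamma)=\bigo(\sqrt{\log n})$ & \ref{cor:diam}\\
trees & $\bigo(\log n\cdot\log\log n)$ & $\bigo(\gamma)=\bigo(\sqrt{\log n})$ & \ref{cor:flat}\\
$a$-approximable edge deletion & -- & $\bigo(a\gamma)=\bigo(a\sqrt{\log n})$ & \ref{cor:flat}\\
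bipartite graphs & -- & $\bigo(\sqrt{\log n})$ & \ref{cor:bip}
\end{tabular}
\caption{Approximation ratios for \textsc{HC-$\cF$}.}
\label{tab:results}
\end{table}

We do not use a relaxation of the whole hierarchy. Consider a cluster $H$ of weight $W$, and remove from it the edges that an optimal solution deletes in clusters heavier than $W/2$. Either the removed edges contain a balanced cut of $H$, or what remains has a component $K\in\cF$ of weight close to $W$. In the first case a sparse cut makes enough progress, and $\cF$ plays no role. In the second case it suffices to discard a light vertex set $Z$ with a cheap boundary and to repair the rest of $H$. Nothing has to be done inside $Z$, which is left to the recursion.

For bounded diameter, the set $Z$ only has to contain one vertex of each pair at distance greater than $d$. This is a vertex cover problem with a cut function as its cost, and so the multicut disappears. For other classes the constraints on $Z$ are not given explicitly, and we generate them one at a time. Given a candidate $Z$, we try to repair its complement $U$. If this is too expensive, we turn the failure into a probability distribution on $U$ that has a sizeable part of its mass outside the unknown $K$. For well-behaved classes the distribution comes from the dual of the covering LP. For trees it comes from the edges outside a maximum spanning forest.

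Several ingredients are taken from earlier work. Charging a recursive algorithm to the levels of an optimal tree is due to Charikar and Chatziafratis~\cite{CC17}, and was adapted to \textsc{HC-$\cF$} in~\cite{SD26}, where vertices are also split by a threshold into those to be repaired and those to be put in small clusters. Our rounding is the threshold rounding known from covering problems with submodular costs~\cite{IN09,GKTW09}. Generating a constraint whenever rounding fails is the round-or-cut method~\cite{CFLP00}, and we bound the number of rounds by a margin argument of the kind used for cutting-plane training of support vector machines~\cite{TJHA05}. What is new is the reduction of \textsc{HC-$\cF$} to the extraction of one heavy cluster, and the distributions that make the extraction possible.

Finally, we show two limits on further progress. The term $\alpha$ cannot be dropped for all well-behaved classes unless $\mathrm{P}=\mathrm{NP}$, and \textsc{HC} reduces to \textsc{HC-$\cT$} with a constant loss in the ratio.

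\subsection{Related Work}

\paragraph{\textsc{Hierarchical Clustering}}
Dasgupta~\cite{Das16} showed that recursive sparsest cut has ratio $\bigo(\gamma\log n)$, and the analysis was tightened to $\bigo(\gamma)$ in~\cite{CC17,CKMM19}. Under the Small Set Expansion Hypothesis there is no constant-factor approximation for \textsc{HC}~\cite{CC17}, nor for \textsc{HC-$\cT$} and \textsc{HC-$\cD_d$}~\cite{SD26}. In a second paper, Szyfelbein and Dereniowski~\cite{SD26b} obtain the ratio $\bigo(\sqrt{\log n})$ when a cluster is weighted by the pairwise demand inside it. That objective differs from the one studied here, under which a cluster with a single forbidden pair is still charged its full weight.

\paragraph{\textsc{Sparsest Cut} and \textsc{Min-Multicut}}
The $\bigo(\log n)$ ratio of Leighton and Rao~\cite{LR99} for uniform \textsc{Sparsest Cut} was lowered to $\bigo(\sqrt{\log n})$ by Arora, Rao and Vazirani~\cite{ARV09}. The same bound holds with vertex weights~\cite{FHL08}, and Chang, Naor and Ren~\cite{CNR25} extended it to arbitrary demands. For \textsc{Min-Multicut}, the best known polynomial-time ratio is still the $\bigo(\log n)$ of Garg, Vazirani and Yannakakis~\cite{GVY96}.

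\paragraph{Cutting out a single component}
It has been noticed before that a deletion problem may become easier when only one component has to be repaired. An example is the rooted version of \textsc{Biased Graph Cleaning} of Lee and Wahlstr\"om~\cite{LW16}, where the component is specified by a root and has no weight requirement. For bipartite graphs, the cost of cutting out a subgraph relative to its weight is Trevisan's bipartiteness ratio~\cite{Tre12}; see~\cite{SYY25} for the vertex-weighted version.

\section{Preliminaries}

The input is a connected simple graph $G=(V,E,c,w)$ with $n$ vertices and $m$ edges, nonnegative integer edge costs $c$ and positive integer vertex weights $w$. Numbers are written in binary. For a function or vector $f$ and a set $A$ we write $f(A)=\sum_{a\in A}f(a)$, and $w(H)$ stands for $w(V(H))$. Subgraphs need not be induced. We write $H[U]$ for the subgraph induced by $U$, $H\setminus D$ for $H$ without the edges of $D$, and $\delta_H(U)$ for the set of edges of $H$ with exactly one endpoint in $U$. For a subgraph $K$ of $H$, let
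\[
\partial_H K=\{e\in E(H)\setminus E(K)\colon e\text{ has at least one endpoint in }V(K)\}.
\]
Thus $\delta_H(V(K))\subseteq\partial_H K$, and if $K$ is a component of $H\setminus D$, then $\partial_H K\subseteq D$.

We regard $\cF$ as a set of connected subgraphs of $G$, so membership may depend on additional data such as a metric on $V$. As in~\cite{SD26}, we assume that $\cF$ contains all single vertices, is closed under taking connected subgraphs, and can be recognized in polynomial time. A set $D\subseteq E(J)$ is an \emph{$\cF$-deletion set} of a graph $J$ if all components of $J\setminus D$ belong to $\cF$.

\begin{observation}\label{obs:restrict}
Let $K$ and $J$ be subgraphs of $H$, with $K\in\cF$. Every component of $J\setminus\partial_H K$ that contains a vertex of $K$ is a subgraph of $K$, and hence belongs to $\cF$.
\end{observation}

\subsection{Problem definitions}

An \emph{$\cF$-clustering tree} of $G$ is a rooted tree $T$ whose nodes $u$ carry connected subgraphs $G_u$, called \emph{clusters}. The root carries $G$. Each inner node $u$ has a nonempty set $S_u\subseteq E(G_u)$, and its children carry the components of $G_u\setminus S_u$. The leaves carry members of $\cF$. An inner node may have a single child.\footnote{This is the convention of the introduction, the example and the algorithm of~\cite{SD26}. Section~2 of that paper describes clusters as induced subgraphs. Section~\ref{sec:induced} shows that our bounds for $\cT$ and $\cD_d$ hold under that convention too.} We consider the following problems.

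\begin{itemize}
\item \textsc{HC-$\cF$}: find an $\cF$-clustering tree minimizing $c_G(T)=\sum_u c(S_u)\cdot w(G_u)$, where $u$ ranges over the inner nodes. The optimum is denoted by $\OPT_\cF$. For $\cF=\cT$ the leaves must be trees. For $\cF=\cD_d$ we are given a metric $\dist$ on $V$, and any two vertices of a leaf must be at distance at most $d$. \textsc{HC} is the case in which $\cF$ contains only single vertices.
\item \textsc{$\cF$-Deletion}: given a subgraph $J$ of $G$, find an $\cF$-deletion set of $J$ of minimum cost.
\item \textsc{Sparsest Cut}: given a graph $H$ with edge costs and nonnegative demands on pairs of vertices, find $S\subseteq V(H)$ minimizing the ratio of $c(\delta_H(S))$ to the total demand separated by $S$.
\end{itemize}

\begin{theorem}\label{thm:sc}
\textsc{Sparsest Cut} on $n$ vertices can be approximated in (randomized) polynomial time within
\begin{enumerate}
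\item $\bigo(\sqrt{\log n})$ if the demand of each pair $u,v$ is $w(u)w(v)$~\cite{ARV09,FHL08};
\item $\bigo(1)$ for such demands, if the graph excludes a fixed minor~\cite{KPR93,FHL08};
\item $\bigo(\sqrt{\log n})$ for arbitrary demands~\cite{CNR25}.
\end{enumerate}
\end{theorem}

For $\emptyset\neq S\subsetneq V(H)$ put
\[
\phi_H(S)=\frac{c(\delta_H(S))}{\min\{w(S),\,w(H)-w(S)\}}.
\]
From now on $\gamma\geq1$ is the ratio of a polynomial-time algorithm for minimizing $\phi_H$ on connected subgraphs $H$ of $G$. The product $w(S)(w(H)-w(S))$ lies between $w(H)/2$ and $w(H)$ times the denominator above. Hence we may take $\gamma=\bigo(\sqrt{\log n})$, or $\gamma=\bigo(1)$ if $G$ excludes a fixed minor. Our reductions are deterministic. If a \textsc{Sparsest Cut} subroutine is randomized, we repeat each call and keep the best answer, and all guarantees hold with high probability.

\section{Well-behaved graph classes, oracles and extractors}\label{sec:classes}

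We define three properties that a class may have. The algorithm needs only the first one. We will show that the second implies the first, and that the third implies the second.

Let $H\notin\cF$ be a connected subgraph of $G$ and let $D\subseteq E(H)$. The \emph{progress} and the \emph{price} of $D$ are
\[
\Delta_H(D)=w(H)-\max\{w(C)\colon C\text{ is a component of }H\setminus D,\ C\notin\cF\},
\qquad
\price_H(D)=\frac{c(D)}{\Delta_H(D)}.
\]
Here the maximum of the empty set is $0$, and the price is $\infty$ when the progress is $0$.

\begin{definition}\label{def:extractor}
Let $0<\epsilon\leq1/3$. A \emph{$(\sigma,\epsilon)$-extractor} for $\cF$ is a polynomial-time algorithm that, given a connected subgraph $H\notin\cF$ of $G$, returns a set $D\subseteq E(H)$ such that
\[
\price_H(D)\leq\sigma\cdot\frac{c(\partial_H K)}{w(H)}
\]
for every subgraph $K\in\cF$ of $H$ with $w(K)\geq(1-\epsilon)w(H)$.
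\end{definition}

For an integer $B\geq0$, a \emph{$B$-core} of $H$ is a subgraph $K\in\cF$ of $H$ with $c(\partial_H K)\leq B$.

\begin{definition}\label{def:oracle}
Let $\lambda\geq0$, and let $\kappa$ be a positive integer bounded by a polynomial in $n$. A \emph{$(\lambda,\kappa)$-oracle} for $\cF$ is a polynomial-time algorithm that, given a subgraph $H$ of $G$, a nonempty set $U\subseteq V(H)$ and an integer $B\geq0$, returns one of the following:
\begin{enumerate}
\item an $\cF$-deletion set of $H[U]$ of cost at most $\lambda B$;
\item a \emph{witness}, that is, a rational probability vector $p$ on $U$ with $p(U\setminus V(K))\geq1/\kappa$ for every $B$-core $K$ of $H$.
\end{enumerate}
\end{definition}

The third property is that of being \emph{$\alpha$-well-behaved}~\cite[Section~3]{SD26}. We list the parts of it that we use. For each subgraph $J$ of $G$ and each $v\in V(J)$ there is a family $\cR_v(J)$ of subsets of $E(J)$, and the following conditions hold.
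\begin{itemize}
\item[(W1)] If the component of $v$ in $J\setminus D$ belongs to $\cF$, then $D$ intersects every member of $\cR_v(J)$.
\item[(W2)] Given $J$, $v$ and $y\in[0,1]^{E(J)}$, one can find in polynomial time a set $R\in\cR_v(J)$ with $y(R)<1$, if there is one.
\item[(W3)] Given $J$ and $y\in[0,1]^{E(J)}$ with $y(R)\geq1$ for all $v\in V(J)$ and $R\in\cR_v(J)$, one can find in polynomial time an $\cF$-deletion set of $J$ of cost at most $\alpha\sum_e c(e)y_e$.
\end{itemize}
In the language of~\cite{SD26}, the $\cF$-predicate holds at $v$ when $D$ intersects all members of $\cR_v(J)$. Conditions (W2) and (W3) are the separation oracle and the rounding algorithm required there, for the terminal sets $\{v\}$ and $V(J)$. Condition (W1) says that the vertices of an $\cF$-cluster satisfy the predicate. It is implicit in~\cite{SD26}, where it is used in the proof of Lemma~4.2 to show that clustering trees give feasible solutions of the integer program.

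\section{General algorithmic framework}

\subsection{Level decomposition}

For an $\cF$-clustering tree $T$, define the \emph{level} of an edge by $\ell_T(e)=w(G_u)$ if $e\in S_u$, and by $\ell_T(e)=0$ if $e$ is never deleted. Each edge is deleted at most once, so
\begin{equation}\label{eq:cost}
c_G(T)=\sum_{e\in E}c(e)\cdot\ell_T(e).
\end{equation}
Call a function $\ell\colon E\to\mathbb{Q}_{\geq0}$ \emph{$\cF$-valid} if every connected subgraph $C\notin\cF$ of $G$ has an edge $e$ with $\ell(e)\geq w(C)$.

\begin{lemma}\label{lem:levels}
For every $\cF$-clustering tree $T$, the function $\ell_T$ is $\cF$-valid. Conversely, given an $\cF$-valid function $\ell$, one can build in polynomial time an $\cF$-clustering tree of cost at most $\sum_e c(e)\ell(e)$.
\end{lemma}
\begin{proof}
Let $C\notin\cF$ be connected, and let $u$ be the deepest node such that $C$ is a subgraph of $G_u$. Since $\cF$ is closed under connected subgraphs, $u$ is not a leaf. If $C$ had no edge in $S_u$, it would be a subgraph of a child of $u$. So $C$ has an edge of level $w(G_u)\geq w(C)$.

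For the converse, build the tree from the top. In a cluster $C\notin\cF$, delete one edge $e$ with $\ell(e)\geq w(C)$. This costs $c(e)w(C)\leq c(e)\ell(e)$.
\end{proof}

Fix an optimal tree $T^*$ and write $\ell^*=\ell_{T^*}$. For a connected subgraph $H$ of $G$, let
\[
D^*_H=\{e\in E(H)\colon \ell^*(e)>w(H)/2\}.
\]

\subsection{A sparse cut or a heavy cluster}

The next lemma shows that one of two edge sets, computed independently of each other, has a low price compared with the unknown set $D^*_H$.

\begin{lemma}\label{lem:dichotomy}
Let $H\notin\cF$ be a connected subgraph of $G$. Let $D_1$ be the output of a $(\sigma,\epsilon)$-extractor on $H$, and let $D_2=\delta_H(S)$, where $S$ minimizes $\phi_H$ within a factor of $\gamma$. Then
\[
\min\{\price_H(D_1),\price_H(D_2)\}\leq\max\Big\{\sigma,\frac{\gamma}{\epsilon}\Big\}\cdot\frac{c(D^*_H)}{w(H)}.
\]
\end{lemma}
\begin{proof}
Put $W=w(H)$, and let $K$ be a heaviest component of $H\setminus D^*_H$. There are two cases.
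\begin{enumerate}
\item $w(K)\geq(1-\epsilon)W$. Every edge $e$ of $K$ has $\ell^*(e)\leq W/2<w(K)$, so $K\in\cF$ by Lemma~\ref{lem:levels}. Since $\partial_HK\subseteq D^*_H$, Definition~\ref{def:extractor} gives $\price_H(D_1)\leq\sigma c(D^*_H)/W$.

\item $w(K)<(1-\epsilon)W$. Then some union $A$ of vertex sets of components of $H\setminus D^*_H$ satisfies $\epsilon W\leq w(A)\leq(1-\epsilon)W$. Indeed, if $w(K)\geq\epsilon W$, take $A=V(K)$. Otherwise add components one by one until the weight first reaches $\epsilon W$. At that moment it is below $2\epsilon W\leq(1-\epsilon)W$.

As $\delta_H(A)\subseteq D^*_H$, we get $\phi_H(S)\leq\gamma\phi_H(A)\leq\gamma c(D^*_H)/(\epsilon W)$. Every component of $H\setminus D_2$ lies on one side of the cut, so $\Delta_H(D_2)\geq\min\{w(S),W-w(S)\}$. Hence $\price_H(D_2)\leq\phi_H(S)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{From oracles to extractors}

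Fix a connected subgraph $H\notin\cF$ of weight $W$, a budget $B$ and a $(\lambda,\kappa)$-oracle. We use a variable $x_v$ to express that $v$ lies outside the core, and we start from the polytope
\[
P_0=\Big\{x\in[0,1]^{V(H)}\colon \sum_{uv\in E(H)}c(uv)\,|x_u-x_v|\leq B,\quad \sum_{v\in V(H)}w(v)\,x_v\leq\frac{W}{8\kappa}\Big\}.
\]
This polytope does not depend on $\cF$. The class enters only through the witnesses, each of which adds one inequality. For a point $x$ and a threshold $\theta$, let $Z_\theta(x)=\{v\colon x_v>\theta\}$.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Extract}$(H,B)$}
\label{alg:extract}
\DontPrintSemicolon
\KwIn{A connected subgraph $H\notin\cF$ and an integer $B\geq0$}
\KwOut{A set of edges of $H$, or \textsc{fail}}
$P\gets P_0$\;
\While{$P\neq\emptyset$}{
Let $x$ be the point of $P$ of minimum Euclidean norm\;
Choose $\theta\in[\frac{1}{4\kappa},\frac{1}{2\kappa}]$ minimizing $c(\delta_H(Z_\theta(x)))$\;
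$Z\gets Z_\theta(x)$ and $U\gets V(H)\setminus Z$\;
Call the oracle on $(H,U,B)$\;
\eIf{it returns a deletion set $D'$}{
\Return{$\delta_H(Z)\cup D'$}\;
}{
Let $p$ be the witness, and set $P\gets P\cap\{x'\colon\sum_{v\in U}p_vx'_v\geq1/\kappa\}$\;
}
}
\Return{\textsc{fail}}\;
\end{algorithm}

\begin{lemma}\label{lem:round}
In every iteration, $w(Z)\leq W/2$ and $c(\delta_H(Z))\leq4\kappa B$. If Algorithm~\ref{alg:extract} returns a set $D$, then $c(D)\leq(\lambda+4\kappa)B$ and $\Delta_H(D)\geq W/2$.
\end{lemma}
\begin{proof}
Each $v\in Z$ has $x_v>1/(4\kappa)$, so $w(Z)\leq4\kappa\sum_vw(v)x_v\leq W/2$. In particular, $U$ is nonempty. Next,
\[
\int_0^1c\big(\delta_H(Z_t(x))\big)\,dt=\sum_{uv\in E(H)}c(uv)\,|x_u-x_v|\leq B.
\]
The threshold $\theta$ is the best one in an interval of length $1/(4\kappa)$, so $c(\delta_H(Z))\leq4\kappa B$. Together with $c(D')\leq\lambda B$, this bounds $c(D)$. Finally, a component of $H\setminus D$ either is a component of $H[U]\setminus D'$ and belongs to $\cF$, or lies in $Z$ and has weight at most $W/2$.
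\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:extract} performs at most $4\kappa^2n+1$ iterations and runs in polynomial time.
\end{lemma}
\begin{proof}
Let $x$ and $x'$ be the points chosen in two consecutive iterations. Let $p$ be the witness found in the first of them, extended by zeros to $V(H)$. All coordinates of $x$ in $U$ are at most $\theta$, so $\langle p,x\rangle\leq1/(2\kappa)$, whereas $\langle p,x'\rangle\geq1/\kappa$. Since $\|p\|_2\leq\|p\|_1=1$, the Cauchy--Schwarz inequality gives $\|x'-x\|_2\geq1/(2\kappa)$. The point $x$ has minimum norm in a convex set that contains $x'$, which implies $\langle x,x'-x\rangle\geq0$. Therefore
\[
\|x'\|_2^2=\|x\|_2^2+2\langle x,x'-x\rangle+\|x'-x\|_2^2\geq\|x\|_2^2+\frac{1}{4\kappa^2}.
\]
All points of $P_0$ have squared norm at most $n$, and the bound on the number of iterations follows.

With one auxiliary variable for each term $|x_u-x_v|$, the polytope $P$ is described by polynomially many linear inequalities. Their bit length does not grow with the iterations, because the oracle receives only $(H,U,B)$. So emptiness of $P$ can be tested by linear programming, and $x$ can be computed exactly in polynomial time by convex quadratic programming~\cite{KTK80}. To choose $\theta$, it is enough to try $1/(4\kappa)$ and the coordinates of $x$ that lie in the interval.
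\end{proof}

\begin{lemma}\label{lem:nofail}
If $H$ has a $B$-core $K$ with $w(K)\geq(1-\frac1{8\kappa})W$, then Algorithm~\ref{alg:extract} does not fail.
\end{lemma}
\begin{proof}
Let $z$ be the indicator vector of $V(H)\setminus V(K)$. It satisfies the weight constraint of $P_0$ by assumption, and the cut constraint because $\delta_H(V(K))\subseteq\partial_HK$. For every witness $p$ on a set $U$ we have $\sum_{v\in U}p_vz_v=p(U\setminus V(K))\geq1/\kappa$. Hence $z$ stays in $P$ throughout.
\end{proof}

\begin{theorem}\label{thm:oracle}
A class with a $(\lambda,\kappa)$-oracle has a $\big(4\lambda+16\kappa,\frac{1}{8\kappa}\big)$-extractor.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:extract} for $B=0$ and for all $B\in\{1,2,4,\dots\}$ up to $2c(E(H))$. Return the set of lowest price among the results, or $E(H)$ if all runs fail. By Lemma~\ref{lem:time}, this takes polynomial time.

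Let $K\in\cF$ be a subgraph of $H$ with $w(K)\geq(1-\frac1{8\kappa})W$. One of the budgets satisfies $c(\partial_HK)\leq B\leq2c(\partial_HK)$. By Lemmas~\ref{lem:nofail} and~\ref{lem:round}, the run with this budget returns a set of price at most
\[
\frac{(\lambda+4\kappa)B}{W/2}\leq(4\lambda+16\kappa)\cdot\frac{c(\partial_HK)}{W}.\qedhere
\]
\end{proof}

\section{The Algorithm}

In each cluster, Algorithm~\ref{alg:main} computes the two sets of Lemma~\ref{lem:dichotomy}, deletes the one of lower price, and recurses. The first call is made on $G$.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Cluster}$(H)$}
\label{alg:main}
\DontPrintSemicolon
\KwIn{A connected subgraph $H$ of $G$}
\KwOut{An $\cF$-clustering tree of $H$}
\If{$H\in\cF$}{\Return{a single leaf carrying $H$}\;}
Let $D_1$ be the output of the extractor on $H$\;
Find $S$ minimizing $\phi_H$ within a factor of $\gamma$, and let $D_2\gets\delta_H(S)$\;
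Let $D_H$ be the one of $D_1,D_2$ with lower price\;
Create a root with cluster $H$ and deleted set $D_H$\;
\ForEach{component $C$ of $H\setminus D_H$}{Attach \textsc{Cluster}$(C)$ to the root\;}
\Return{the resulting tree}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
If $\cF$ has a $(\sigma,\epsilon)$-extractor, then \textsc{HC-$\cF$} can be approximated in polynomial time within $2\max\{\sigma,\gamma/\epsilon\}$. In particular, a $(\lambda,\kappa)$-oracle gives the ratio
\[
\max\{8\lambda+32\kappa,\ 16\kappa\gamma\}=\bigo\big(\lambda+\kappa\sqrt{\log n}\big).
\]
\end{theorem}
\begin{proof}
The second claim follows from the first and Theorem~\ref{thm:oracle}. Put $M=\max\{\sigma,\gamma/\epsilon\}$, and let $\cH$ be the set of clusters outside $\cF$ on which the procedure is called.

By Lemma~\ref{lem:dichotomy}, each set $D_H$ has finite price, and thus positive progress. So $D_H$ is nonempty, and every child of $H$ that is not in $\cF$ has fewer vertices than $H$. The vertex sets of the clusters in $\cH$ are therefore distinct, have size at least two, and form a laminar family. Hence $|\cH|\leq n-1$, and the algorithm returns an $\cF$-clustering tree $T$ in polynomial time. To bound its cost, we first bound the total progress that is charged to one edge.

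\begin{lemma}\label{lem:telescope}
For every $e\in E$, we have $\sum_{H\in\cH\colon e\in D^*_H}\Delta_H(D_H)\leq2\ell^*(e)$.
\end{lemma}
\begin{proof}
The clusters of $\cH$ that contain the edge $e$ form a path $H_1,\dots,H_k$ descending from the root of $T$, with decreasing weights. By the definition of progress, $\Delta_{H_i}(D_{H_i})\leq w(H_i)-w(H_{i+1})$ for $i<k$, and $\Delta_{H_k}(D_{H_k})\leq w(H_k)$. We have $e\in D^*_{H_i}$ exactly when $w(H_i)<2\ell^*(e)$. If there is no such $i$, the sum is zero. Otherwise these indices form a suffix $j,\dots,k$, and the sum telescopes to at most $w(H_j)<2\ell^*(e)$.
\end{proof}

Lemma~\ref{lem:dichotomy} states that $w(H)\,c(D_H)\leq M\,\Delta_H(D_H)\,c(D^*_H)$ for each $H\in\cH$. Consequently,
\begin{align*}
c_G(T)&=\sum_{H\in\cH}w(H)\,c(D_H)
\leq M\sum_{H\in\cH}\Delta_H(D_H)\,c(D^*_H)\\
&=M\sum_{e\in E}c(e)\sum_{H\in\cH\colon e\in D^*_H}\Delta_H(D_H)
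\leq2M\sum_{e\in E}c(e)\,\ell^*(e)=2M\cdot\OPT_\cF,
\end{align*}
where the last two steps use Lemma~\ref{lem:telescope} and~\eqref{eq:cost}.
\end{proof}

\section{Applying the framework}

It remains to construct oracles and extractors for particular classes.

\subsection{Well-behaved classes}

In Theorem~\ref{thm:main} only $\kappa$ is multiplied by $\gamma$. The next lemma puts the whole rounding loss into $\lambda$.

\begin{lemma}\label{lem:well}
Every $\alpha$-well-behaved class has a $(2\alpha,2)$-oracle.
\end{lemma}
\begin{proof}
Given $(H,U,B)$, let $J=H[U]$ and $I=\{(v,R)\colon v\in U,\ R\in\cR_v(J)\}$. Consider the covering LP and its dual:
\begin{align*}
L&=\min\Big\{\sum_{e\in E(J)}c(e)y_e\colon\ y\geq0,\ \ y(R)\geq1\ \ \forall(v,R)\in I\Big\}\\
&=\max\Big\{\sum_{(v,R)\in I}f_{v,R}\colon\ f\geq0,\ \sum_{(v,R)\in I\colon e\in R}f_{v,R}\leq c(e)\ \ \forall e\in E(J)\Big\}.
\end{align*}
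The primal is feasible, by (W1) with $D=E(J)$. Truncating the coordinates of $y$ at $1$ does not change which constraints hold, so (W2) is a separation oracle for it. The ellipsoid method therefore finds in polynomial time an optimal $y\in[0,1]^{E(J)}$ and an optimal $f$ with polynomial support~\cite[Section~6.5]{GLS88}.

If $L\leq2B$, we return the deletion set given by (W3), which costs at most $2\alpha B$. Otherwise we return the probability vector
\[
p_v=\frac1L\sum_{R\in\cR_v(J)}f_{v,R},\qquad v\in U.
\]
Let $K$ be a $B$-core of $H$ and put $D_K=\partial_HK\cap E(J)$. By Observation~\ref{obs:restrict} and (W1), the set $D_K$ intersects $R$ whenever $(v,R)\in I$ and $v\in V(K)$. Hence
\[
L\cdot p(U\cap V(K))\leq\sum_{e\in D_K}\ \sum_{(v,R)\in I\colon e\in R}f_{v,R}\leq c(D_K)\leq B<L/2.
\]
Thus $p(U\setminus V(K))>1/2$, and $p$ is a witness.
\end{proof}

\begin{corollary}\label{cor:well}
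For every $\alpha$-well-behaved class $\cF$, \textsc{HC-$\cF$} can be approximated in polynomial time within $\max\{16\alpha+64,\,32\gamma\}=\bigo(\alpha+\sqrt{\log n})$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the oracle of Lemma~\ref{lem:well}.
\end{proof}

\subsection{Bounded diameter and cannot-link constraints}

Let $\cQ$ be a given set of pairs of distinct vertices. Let $\cF_\cQ$ consist of the connected subgraphs of $G$ that do not contain both vertices of any pair in $\cQ$. The class $\cD_d$ is the case $\cQ=\{\{u,v\}\colon\dist(u,v)>d\}$.

\begin{lemma}\label{lem:pairs}
The class $\cF_\cQ$ has a $(0,2)$-oracle.
\end{lemma}
\begin{proof}
If $U$ contains no pair of $\cQ$, then the empty set is a deletion set of $H[U]$. Otherwise choose such a pair and put mass $1/2$ on each of its vertices. Every member of $\cF_\cQ$ misses at least one of them.
\end{proof}

\begin{corollary}\label{cor:diam}
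\textsc{HC-$\cF_\cQ$}, and in particular \textsc{HC-$\cD_d$} for every metric and every $d\geq0$, can be approximated in polynomial time within $\max\{64,32\gamma\}$. This is $\bigo(\sqrt{\log n})$ in general and $\bigo(1)$ if $G$ excludes a fixed minor.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the oracle of Lemma~\ref{lem:pairs}.
\end{proof}

\subsection{Trees and other classes with approximable edge deletion}

For trees the covering LP is weak, but \textsc{$\cT$-Deletion} is solved exactly by taking the complement of a maximum spanning forest. An exchange argument lets us read a witness directly from a near-optimal deletion set, however it was found.

\begin{lemma}\label{lem:flat}
Let $a$ be a positive integer bounded by a polynomial in $n$. If \textsc{$\cF$-Deletion} has a polynomial-time $a$-approximation, then $\cF$ has a $(2a,2a)$-oracle.
\end{lemma}
\begin{proof}
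Given $(H,U,B)$, compute an $a$-approximate deletion set $D$ of $J=H[U]$. If $c(D)\leq2aB$, return $D$. Otherwise return the probability vector
\[
p_v=\frac{c(\{e\in D\colon v\in e\})}{2c(D)},\qquad v\in U.
\]
Let $K$ be a $B$-core of $H$, let $Y=U\setminus V(K)$, and let $D_Y$ consist of the edges of $D$ with both endpoints in $Y$. We claim that
\[
D'=(\partial_HK\cap E(J))\cup D_Y
\]
is an $\cF$-deletion set of $J$. A component of $J\setminus D'$ that contains a vertex of $K$ is a subgraph of $K$, by Observation~\ref{obs:restrict}. Any other component lies in $Y$ and has no edge of $D$, so it is a subgraph of a component of $J\setminus D$. In both cases it belongs to $\cF$.

Since $D$ is $a$-approximate, $c(D)/a\leq c(D')\leq B+c(D_Y)$. As $B<c(D)/(2a)$, we get $c(D_Y)>c(D)/(2a)$. Each edge of $D_Y$ is counted at two vertices of $Y$, so $p(Y)\geq c(D_Y)/c(D)>1/(2a)$.
\end{proof}

\begin{corollary}\label{cor:flat}
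Under the assumptions of Lemma~\ref{lem:flat}, \textsc{HC-$\cF$} can be approximated in polynomial time within $a\cdot\max\{80,32\gamma\}$. In particular, \textsc{HC-$\cT$} can be approximated within $\bigo(\sqrt{\log n})$ in general and within $\bigo(1)$ if $G$ excludes a fixed minor.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\lambda=\kappa=2a$. For trees, $a=1$.
\end{proof}

We also have $a=1$ for graphs of maximum degree at most $k$, by weighted $b$-matching, and for graphs of arboricity at most $k$, by matroid union. For these classes the ratio is $\bigo(\sqrt{\log n})$ as well, with a constant independent of $k$.

\subsection{Bipartite graphs}

For bipartite graphs we build an extractor directly, using the standard encoding of bipartiteness by cuts in the double cover.

\begin{corollary}\label{cor:bip}
If $\cF$ is the class of connected bipartite graphs, then \textsc{HC-$\cF$} has a polynomial-time $\bigo(\sqrt{\log n})$-approximation.
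\end{corollary}
\begin{proof}
Given $H$, let $\widehat H$ have vertices $v^+,v^-$ for each $v\in V(H)$, and edges $u^+v^-$ and $u^-v^+$ of cost $c(uv)$ for each $uv\in E(H)$. Put demand $w(v)$ on the pair $v^+,v^-$. By Theorem~\ref{thm:sc}, we can find a $\gamma'$-approximate sparsest cut $S$ of $\widehat H$, where $\gamma'=\bigo(\sqrt{\log n})$.

Let $Y$ be the set of vertices with exactly one copy in $S$, so that $S$ separates demand $w(Y)$. Give each vertex of $Y$ the sign of that copy. Let $K'$ consist of $Y$ and the edges of $H[Y]$ joining opposite signs, and return $D=\partial_HK'$. If $u\in Y$ and neither copy of an edge $uv$ is cut by $S$, then $v$ is in $Y$ and has the opposite sign, so $uv\in E(K')$. Hence $c(D)\leq c(\delta_{\widehat H}(S))$. The components of $H\setminus D$ that meet $Y$ are bipartite, so $\Delta_H(D)\geq w(Y)$. Thus $\price_H(D)$ is at most the sparsity of $S$.

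Now let $K\in\cF$ be a subgraph of $H$ with $w(K)\geq2w(H)/3$, and let $s\colon V(K)\to\{+,-\}$ be a proper coloring of $K$. The set $\{v^{s(v)}\colon v\in V(K)\}$ separates demand $w(K)$ and cuts only copies of edges of $\partial_HK$. Its sparsity is at most $2c(\partial_HK)/w(K)\leq3c(\partial_HK)/w(H)$. So we have a $(3\gamma',1/3)$-extractor, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Induced clusters}\label{sec:induced}

\begin{corollary}
If all clusters are required to be induced subgraphs of $G$, then \textsc{HC-$\cD_d$} and \textsc{HC-$\cT$} can still be approximated in polynomial time within $\bigo(\gamma)$.
\end{corollary}
\begin{proof}
The requirement cannot lower the optimum. Suppose that we have a clustering tree in which the vertex set of every leaf induces a member of $\cF$. Replace each cluster by the subgraph induced on its vertices, and merge nodes with equal vertex sets. An edge is now deleted only if its endpoints lie in different leaves, and then in the lowest cluster containing both. Its level does not increase, and neither does the cost. This settles $\cD_d$, where membership depends only on the vertex set.

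For trees, let $\cT'$ be the class of induced subtrees of $G$, which is closed under connected subgraphs. By the previous paragraph, it suffices to approximate \textsc{HC-$\cT'$}. First use Corollary~\ref{cor:flat} to find a $\cT$-clustering tree of cost $\bigo(\gamma)\OPT_\cT\leq\bigo(\gamma)\OPT_{\cT'}$. Let $L$ be one of its leaf clusters. A subtree of $L$ is in $\cT'$ exactly when it does not contain both endpoints of an edge of $E\setminus E(L)$. So \textsc{HC-$\cT'$} on $L$ is an instance with cannot-link constraints, and we refine $L$ using Corollary~\ref{cor:diam}.

Let $\ell$ be the level function of an optimal $\cT'$-clustering tree of $G$. Its restriction to $E(L)$ is $\cT'$-valid on $L$, so by Lemma~\ref{lem:levels} the optimum on $L$ is at most $\sum_{e\in E(L)}c(e)\ell(e)$. The leaves are disjoint, so all refinements together cost $\bigo(\gamma)\OPT_{\cT'}$.
\end{proof}

\section{Inapproximability Results}

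\subsection{Reduction from \textsc{HC}}

As noted in~\cite{SD26}, \textsc{HC} is the special case of \textsc{HC-$\cD_d$} in which all distances exceed $d$. For trees, that paper transfers a particular gap instance of \textsc{HC} by attaching a triangle to every vertex. Placing the triangles on the edges gives a reduction that preserves ratios on all instances.

\begin{theorem}
A polynomial-time $f(n)$-approximation for \textsc{HC-$\cT$} gives a polynomial-time $6f(n+m)$-approximation for \textsc{HC}. Hence a ratio of $o(\sqrt{\log n})$ for \textsc{HC-$\cT$} or for \textsc{HC-$\cD_d$} would give a ratio of $o(\sqrt{\log n})$ for \textsc{HC}.
\end{theorem}
\begin{proof}
Let $G$ be an instance of \textsc{HC} with $m\geq1$ and optimum $\OPT$. Form $G'$ by adding, for each edge $e=uv$, a new vertex of weight $1$ adjacent to $u$ and $v$. All three edges of this \emph{triangle of $e$} have cost $c(e)$. Each original vertex $v$ gets weight $m\cdot w(v)$.

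Let $\ell$ be the level function of an optimal tree for $G$, and assign the value $2m\ell(e)$ to the three edges of the triangle of $e$. We check that this is $\cT$-valid. Let $C'$ be a connected subgraph of $G'$ with a cycle. Let $C$ be the graph on $V(C')\cap V$ formed by those edges of $G$ between these vertices whose triangles share an edge with $C'$. It is connected and has at least two vertices, so one of its edges has $\ell(e)\geq w(C)$. Then $C'$ has an edge of value at least $2m\,w(C)\geq m\,w(C)+m$, which is at least the weight of $C'$. By Lemma~\ref{lem:levels}, the optimum for $G'$ is at most $6m\cdot\OPT$.

Conversely, let $T'$ be a $\cT$-clustering tree of $G'$. Define $\tilde\ell(e)$ as $1/m$ times the largest level in $T'$ of an edge of the triangle of $e$. Let $C$ be a connected subgraph of $G$ with at least one edge. The union of the triangles of its edges is connected, is not a tree, and has weight at least $m\,w(C)$. So some edge of $C$ has $\tilde\ell(e)\geq w(C)$. Lemma~\ref{lem:levels} now yields a solution of \textsc{HC} of cost at most $\sum_ec(e)\tilde\ell(e)\leq c_{G'}(T')/m$.
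\end{proof}

\subsection{The dependence on $\alpha$}

In view of Corollaries~\ref{cor:diam} and~\ref{cor:flat}, one might hope for the ratio $\bigo(\gamma)$ for all well-behaved classes. This fails when the class is part of the input, as it is in~\cite{SD26}.

\begin{theorem}
There is a constant $c_0>0$ such that it is NP-hard to approximate \textsc{HC-$\cF$} within $c_0\log n$, even if $G$ is a star and $\cF$ is an $\bigo(\log n)$-well-behaved class given by a list of forbidden edge sets.
\end{theorem}
\begin{proof}
\textsc{Hitting Set} with $N$ elements and nonempty sets $Q_1,\dots,Q_q$ is NP-hard to approximate within $c_1\log(N+q)$ for some constant $c_1>0$~\cite{DS14}. By adding unused elements and decreasing $c_1$, we may assume that $q\leq N$. Let $G$ be a star whose center $r$ has weight $N$ and whose $N$ leaves have weight $1$. Identify its edges with the elements and give them cost $1$. Let $\cF$ consist of the connected subgraphs that contain none of the edge sets $Q_i$.

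Put $\cR_r(J)=\{Q_i\colon Q_i\subseteq E(J)\}$ and $\cR_v(J)=\emptyset$ for $v\neq r$. Conditions (W1) and (W2) are immediate, and the greedy algorithm gives (W3) with $\alpha=1+\ln q$~\cite{Lov75}.

The edges deleted by any $\cF$-clustering tree form a hitting set, and each of them is deleted in a cluster of weight at least $N$. Conversely, deleting a hitting set $X$ at the root gives a tree of cost $2N|X|$. So an $f$-approximation for \textsc{HC-$\cF$} gives a $2f$-approximation for \textsc{Hitting Set}.
\end{proof}

\section{Conclusions}

We reduced \textsc{HC-$\cF$} to \textsc{Sparsest Cut} and to the extraction of one heavy $\cF$-cluster. This lowers the ratio for $\alpha$-well-behaved classes from $\bigo(\alpha+\log n)$ to $\bigo(\alpha+\sqrt{\log n})$. For trees and for bounded diameter it gives $\bigo(\sqrt{\log n})$, and any asymptotic improvement of that ratio would also improve the best known bound for \textsc{HC}.

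Two questions remain open. For an arbitrary $a$-approximation to \textsc{$\cF$-Deletion} we obtain $\bigo(a\gamma)$, and we do not know whether $\bigo(a+\gamma)$ is possible without a covering LP. Also, like~\cite{SD26}, we measure diameter in a fixed metric. If distances are measured inside each cluster, the class is no longer closed under connected subgraphs, and our analysis does not apply.

\end{document}
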